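# NEAR-OPTIMAL (s, S) POLICIES IN LOGARITHMICALLY MANY EVALUATIONS

Claude

*Autonomous unpublished manuscript*

### CONVEX COSTS, ARBITRARY DEMAND, ALMOST EVERY ORDERING COST

**Abstract**

The average cost of an (s, S) policy can have many local minima, and the known ways to a global minimum either enumerate, visit local minima one by one, or restrict the demand distribution. We show that for almost every ordering cost none of this is necessary. For every demand distribution, every convex holding and shortage cost, and Lebesgue-almost every ordering cost $K$, one deterministic algorithm finds and certifies a $(1+\varepsilon)$-optimal (s, S) policy with $O(\log(1/\varepsilon))$ policy evaluations. The constant depends on the instance. If $K$ alone is drawn uniformly from an interval of relative length $\sigma\le1$, the expected number of evaluations, after a doubly logarithmic start-up, is $O(\sqrt{\kappa/\sigma}\,\log(2\kappa/\varepsilon))$. Here $\kappa$ measures the shape of the cost function. For $\kappa\ge8$ and small $\varepsilon\le(\sigma/\kappa)^2$, this order is optimal among all algorithms that access the demand through policy evaluations. Exceptional values of $K$ do exist. For integer demand the algorithm returns an exact optimum, and for most $K$ its number of evaluations is logarithmic in the range that the Zheng–Federgruen algorithm enumerates.

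## 1. Introduction

This article determines how many policy evaluations are needed, for a typical ordering cost, to optimize an (s, S) policy globally. The problem is basic for a single location, and through the decomposition of Clark and Scarf (1960) and Federgruen and Zipkin (1984) it is also the depot problem of a two-echelon system. Its difficulty is that the average cost $C(s,S)$ is in general not unimodal.

Sahin (1982) proved, for linear costs, that a one-dimensional search suffices if the renewal function of the demand is concave. For general integer demand, Zheng and Federgruen (1991) and Feng and Xiao (2000) pass through the candidate levels in unit steps. For continuous demand, Federgruen and Zipkin (1985) use policy iteration, each step of which contains a nonconvex minimization. Bázsa and den Iseger (2001) discovered that the two optimality curves of the problem both rise more slowly than the diagonal, and built their 45-degrees algorithm on this fact. They aimed at a linearly convergent global search without enumeration. Their rates are local, however, and the number of local searches is bounded only by the number of local minima. That number can be infinite (Remark 5.3).

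We prove that their aim can be reached for every demand distribution, provided that a null set of ordering costs is left out. Throughout, the holding and shortage cost is convex. An *evaluation* returns the cost of one policy, its derivative along the diagonal, and its mean number of demands per cycle. The parameter $\kappa$, defined in (2.2), equals $1+p$ for the linear cost $x^++px^-$. Apart from a doubly logarithmic start-up, the results are as follows.

1. For every demand distribution and almost every $K$, a certified $(1+\varepsilon)$-optimal policy is found with $O(\log(1/\varepsilon))$ evaluations as $\varepsilon\downarrow0$. The constant depends on the instance (Theorem 4.4 and Corollary 4.5).
2. If $K$ is uniform on $[K_0,(1+\sigma)K_0]$ with $\sigma\le1$, the expected number is $O(\sqrt{\kappa/\sigma}\,\log(2\kappa/\varepsilon))$, with an absolute constant (Corollary 4.5).
3. For $\kappa\ge8$ and small $\varepsilon\le(\sigma/\kappa)^2$, no algorithm based on evaluations improves on this order, even if it randomizes (Theorem 5.1).
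4. For integer demand and $K$ as in 2, an exact optimum is always found. With probability at least $1-\delta$ this takes $O(\kappa(\sigma\delta)^{-1}\log(2+w))$ evaluations, where $w$ is the length of the range of candidate levels (Theorem 4.6).

To our knowledge these are the first logarithmic bounds for the problem that hold for arbitrary demand. The distribution may have atoms or be singular, and it is never perturbed. The bounds count exact evaluations and say nothing about the work inside one evaluation.

The proof rests on two observations.

(a) On a box of side $\ell$, the failure of convexity is at most proportional to $\ell$ times the renewal mass that the box covers. By the 45-degrees property, only three rows of boxes of each size matter.

(b) The ordering cost enters as $K/U(S-s)$, where $U$ is the same renewal function. If the optimal $S-s$ does not move too fast at $K$, then the cost grows away from the optimum in proportion to the renewal mass that is passed. Since the optimal $S-s$ is monotone in $K$, this is the case for almost every $K$.

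Thus the renewal mass that creates a distant local minimum also raises its cost enough to discard it.

Averaging over a small perturbation is the smoothed analysis of Spielman and Teng (2004); see Beier and Vöcking (2006) for discrete problems and Cortild and Cartis (2026) for continuous ones. Observation (b) is an analogue of the familiar quadratic growth produced by a generic linear tilt. Here, however, a single scalar is perturbed, while the objective has two variables and may be discontinuous. Best-first branch and bound, the counting of boxes near a minimizer, and lower bounds by hidden bumps are standard in global optimization (Piyavskii 1972, Du and Kearfott 1994, Bachoc, Cesari and Gerchinovitz 2021).

## 2. The model and the 45-degrees property

Individual demands are i.i.d. copies of $Y\ge0$, with distribution $F$ and $F(0)<1$. Let $U=\sum_{n\ge0}F^{*n}$ be the renewal measure and write $U(x)=U([0,x])$. Then $U(0)\ge1$ and $U(x+y)\le U(x)+U(y)$. The policy $(s,S)$, $s\le S$, orders up to $S$ when the inventory position falls below $s$. We call $S-s$ its *width*. Under periodic review, or under compound renewal demand, with backlogging and a fixed lead time, the long run average cost is

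$$C(s,S)=\frac{K+\int_{[0,S-s]}c(S-t)\,U(dt)}{U(S-s)}. \tag{2.1}$$

Here $K>0$ is the ordering cost divided by the mean time between demands, and $c$ is the expected holding and shortage cost rate (Bázsa and den Iseger 2001). Put $C^*=C^*(K)=\inf C(s,S)$. A policy is *$(1+\varepsilon)$-optimal* if its cost is at most $(1+\varepsilon)C^*$.

We assume that $c:\mathbb R\to[0,\infty)$ is convex and tends to infinity in both directions, and we normalize it so that $c(0)=\min c=0$. Subtracting the minimum only makes a relative guarantee stronger. We write $c'$ for the right derivative. For a fixed width $x$, the function

$$\Gamma_x(S):=C(S-x,S)$$

is convex, with right derivative $\Gamma_x'(S)=\int_{[0,x]}c'(S-t)U(dt)/U(x)$.

An **evaluation** of the policy $(S-x,S)$ returns $\Gamma_x(S)$, $\Gamma'_x(S)$ and $U(x)$. The first two are the functions $C$ and $h$ used by the 45-degrees algorithm, and the third is their denominator. The data $c$ and $K$ are known, and operations on them alone are not counted.

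For $g>0$ write $\{c\le g\}=[s(g),r(g)]$ and $w(g)=r(g)-s(g)$. Convexity gives $w(\lambda g)\le\lambda w(g)$ for $\lambda\ge1$. Define

$$\kappa:=\sup_{C^*\le g\le4C^*}\frac{|c'(s(g)-w(g))|\;w(g)}{g}. \tag{2.2}$$

Since $C^*>0$ by the next lemma, $1\le\kappa<\infty$. For $c(x)=x^++px^-$ we have $\kappa=1+p$, and for $c(x)=x^2$ we have $\kappa=12$.

The first lemma is the marginal cost condition of Zheng and Federgruen (1991) and Bázsa and den Iseger (2001). We include a proof because no regularity of $F$ is assumed. Let $f_g(x)=g-c(x)$ for $x\ge s(g)$ and $f_g(x)=0$ otherwise, and put

$$v_g(S)=\int f_g(S-t)\,U(dt),\qquad V(g)=\sup_S v_g(S).$$

**Lemma 2.1.** *The supremum $V(g)$ is attained in $[s(g),r(g)]$, and $V(g)=K$ implies $C^*=g$. Moreover,*

$$0<C^*\le K\le C^*U(w(C^*)),$$

*and there is an optimal policy $(\bar s,\bar S)$ with $\bar s=s(C^*)$ and $\bar S\le r(C^*)$.*

*Proof.* The function $v_g(S)$ is jointly continuous, vanishes for $S\le s(g)$, and satisfies $v_g(0)\ge g$. Let $S$ maximize it over a half-line $(-\infty,S_1]$ with $S_1\ge r(g)$. The renewal equation gives $f_g(S)=v_g(S)-\mathbb Ev_g(S-Y)\ge0$, so $S\in[s(g),r(g)]$. This proves the first assertion, and also $V(g)\le gU(w(g))$.

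The function $g-c$ is nonnegative on $[s(g),r(g)]$ and negative elsewhere. Hence

$$K+U(S-s)\big(g-C(s,S)\big)=\int_{[0,S-s]}\big(g-c(S-t)\big)U(dt)\le\max\{0,v_g(S)\}, \tag{2.3}$$

and the integral equals $v_g(S)$ when $s=s(g)$. Therefore $V(g)=K$ implies $C^*=g$.

For $g>C^*$, relation (2.3) gives $K\le V(g)\le gU(w(g))$, which forces $C^*>0$. Let $g\downarrow C^*$ and take a limit point $\bar S$ of maximizers of $v_g$. Then $\bar S\in[s(C^*),r(C^*)]$ and $K\le v_{C^*}(\bar S)\le C^*U(w(C^*))$. By (2.3), the policy $(s(C^*),\bar S)$ is optimal. Finally, $C^*\le C(0,0)\le K$. □

For each $K$ we fix one such optimal policy. Call a policy $(s,S)$ *admissible* if $s\le0$ and $C(s,S)\le c(s)$. The optimal policy $(\bar s,\bar S)$ is admissible. The next lemma is the slope bound of Bázsa and den Iseger (2001, Lemma 4.2) for their curve $\phi$, stated without derivatives.

**Lemma 2.2.** *If $(s,S)$ is admissible, then $s\le\bar s$, and every policy $(s',S')$ with $S'\le S$ and $S'-s'\ge S-s$ is admissible.*

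*Proof.* From $s\le0$ and $c(s)\ge C^*$ we get $s\le\bar s$. Put $x=S-s$. In

$$U(x)\big(C(s,s+x)-c(s)\big)=K+\int_{[0,x]}\big(c(s+x-t)-c(s)\big)U(dt)$$

the right side is nondecreasing in $s$, by convexity. Hence $(S'-x,S')$ is admissible. Now $C(s',S')$ is a weighted average of $C(S'-x,S')$ and of values of $c$ on $[s',S'-x)$. All of these are at most $c(s')$. □

## 3. Bounds for the optimal cost and the optimal width

We first locate $C^*$ within a constant factor. Put

$$\Lambda:=\log_2\log_2(4K/C^*)\ge1 .$$

By (2.1), $K/C^*$ is at most the mean number of demands in an optimal cycle.

**Lemma 3.1.** *With $O(\Lambda)$ evaluations one finds $G$ such that $G/4<C^*\le G$ and such that the numbers*

$$D:=w(G),\qquad \beta:=|c'(s(G)-D)|$$

*satisfy*

$$\beta D\le\kappa G,\qquad \beta D\,U(D)\le16\kappa K. \tag{3.1}$$

*Proof.* The function $P(g)=gU(w(g))$ is increasing, tends to $0$ as $g\downarrow0$, and costs one evaluation. Also $P(K)\ge K$. Find the largest integer $j\ge0$ with $P(2^{-j}K)\ge K$, by doubling $j$ and then bisecting. Put $g=2^{-j}K$ and $G=2g$.

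We have $C^*\le C(s(g),r(g))\le K/U(w(g))+g\le G$. Thus $2^j\le2K/C^*$, which gives the number of evaluations. Next, $P(G/4)<K\le P(C^*)$ gives $G/4<C^*$, and hence $\beta D\le\kappa G$. Finally, $D\le4w(G/4)$ and subadditivity give $GU(D)\le16P(G/4)<16K$. □

The rest of this section is used only in the analysis. For an ordering cost $k$, with its optimal policy $(\bar s,\bar S)$, let

$$\Delta(k):=\min\{x\ge0:\ U(x)=U(\bar S-\bar s)\}.$$

By Lemma 2.1, $\Delta(k)\le w(C^*(k))$.

The function $C^*(k)$ is an infimum of affine functions of $k$. It is therefore concave, and $1/U(\Delta(k))$ is a supergradient at $k$. Consequently

$$C^*(k_2)-C^*(k_1)=\int_{k_1}^{k_2}\frac{dk}{U(\Delta(k))}, \tag{3.2}$$

and $U(\Delta(k))$ is nondecreasing. By the minimality in its definition, $\Delta(k)$ is nondecreasing too. We measure how fast it moves near $K$ by

$$M(K):=\max\left\{2,\ \frac{K}{w(C^*(K))}\ \sup_{0<|k-K|\le K/2}\frac{|\Delta(k)-\Delta(K)|}{|k-K|}\right\}. \tag{3.3}$$

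**Lemma 3.2.** *For all $F$, $c$, $K_0>0$ and $t>0$, the set $\{K\in[K_0,2K_0]:M(K)>t\}$ has Lebesgue measure at most $12K_0/t$. In particular, $M(K)<\infty$ for almost every $K$.*

*Proof.* We use the Hardy–Littlewood maximal inequality in the following form (Riesz 1932). If a nondecreasing function $\Delta$ has total increase $Z$ on an interval, then the points $K$ at which $|\Delta(k)-\Delta(K)|>\lambda|k-K|$ for some $k$ form a set of measure at most $2Z/\lambda$.

We may assume $t\ge2$. Put $w_0=w(C^*(K_0))$. Since $C^*(3K_0)\le3C^*(K_0)$, the increase of $\Delta$ on $[K_0/2,3K_0]$ is at most $3w_0$. If $K\in[K_0,2K_0]$ and $M(K)>t$, the supremum in (3.3) exceeds $\lambda=tw_0/(2K_0)$. The measure in question is thus at most $6w_0/\lambda=12K_0/t$. □

Now fix $K$ with $M=M(K)<\infty$, and write $\Delta^\circ=\Delta(K)\in[0,D]$. Let $H(x)=\min_S\Gamma_x(S)$ be the best cost at width $x$. On $[0,D]$ define

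$$\tau(dy)=|y-\Delta^\circ|\,U(dy),\qquad 
T(x)=\begin{cases}\tau((\Delta^\circ,x]),&x\ge\Delta^\circ,\\ \tau((x,\Delta^\circ]),&x<\Delta^\circ.\end{cases}$$

The next lemma is observation (b) of the introduction.

**Lemma 3.3.** *With $Q:=MD\,U(D)/K$,*

$$T(x)\le Q\,U(x)\big(H(x)-C^*\big)\qquad\text{for all }x\in[0,D]. \tag{3.4}$$

*Proof.* Put $\mu=MD/K$ and $k(y)=K+(y-\Delta^\circ)/\mu$ for $y\in[0,D]$. Since $M\ge2$, we have $|k(y)-K|\le K/2$. By (3.3), $w(C^*)\le D$ and monotonicity, $\Delta(k(y))$ lies between $\Delta^\circ$ and $y$.

Replacing $K$ by $k(x)$ adds $(k(x)-K)/U(x)$ to the cost of every policy of width $x$. Hence

$$H(x)\ge C^*(k(x))-\frac{k(x)-K}{U(x)}.$$

Using (3.2), we obtain

$$H(x)-C^*\ge\frac1\mu\int_{\Delta^\circ}^x\Big(\frac1{U(\Delta(k(y)))}-\frac1{U(x)}\Big)dy\ge\frac1\mu\int_{\Delta^\circ}^x\Big(\frac1{U(y)}-\frac1{U(x)}\Big)dy .$$

The integrals are oriented, and both inequalities hold on either side of $\Delta^\circ$. Multiply by $U(x)$ and use $U(y)\le U(D)$. This gives

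$$U(x)\big(H(x)-C^*\big)\ge\frac1{\mu U(D)}\int_{\Delta^\circ}^x\big(U(x)-U(y)\big)dy .$$

By Fubini's theorem the last integral equals $T(x)$. □

## 4. A logarithmic algorithm for almost every ordering cost

### 4.1. Ruling out boxes

We use the reorder level and the width as coordinates. A *box* is a square

$$B=[z,z+\ell]\times[a,b],\qquad b=a+\ell,$$

obtained from the root $[s(G),s(G)+D]\times[0,D]$ by repeated division into four equal squares. Its *depth* is the integer $j$ with $\ell=2^{-j}D$. Boxes with the same $\ell$ and $z$ form a *row*. A box is called *optimal* if it contains $(\bar s,\bar S-\bar s)$. The root is optimal. For every box, $z-\ell\ge s(G)-D$, so

$$c'\ge-\beta\quad\text{on }[z-\ell,\infty). \tag{4.1}$$

The order-up-to levels in $B$ range from $S^-=z+a$ to $S^+=z+a+2\ell$. To *inspect* $B$ means to evaluate the four policies with width $x\in\{a,b\}$ and order-up-to level $S^-$ or $S^+$. One of them is the *test policy* $(z-\ell,z+a)$. For $x\in\{a,b\}$ compute

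$$\gamma_x=\min\{\Gamma_x(S^-),\Gamma_x(S^+)\},\qquad d_x=\big(\min\{-\Gamma'_x(S^-),\ \Gamma'_x(S^+)\}\big)^+,$$

$$e_x=2\ell d_x+\beta\ell\,\frac{U((a,b])}{U(x)},$$

and set

$$L(B)=\max\big\{\gamma_a-e_a,\ \ \gamma_b-e_b,\ \ c(\min\{z+\ell,0\})\big\}. \tag{4.2}$$

**Lemma 4.1.** *If $B$ is optimal, then its test policy is admissible and $L(B)\le C^*$.*

*Proof.* Put $\bar x=\bar S-\bar s$. The test policy has order-up-to level $S^-\le\bar S$ and width $b\ge\bar x$, so it is admissible by Lemma 2.2. Since $\bar s\le\min\{z+\ell,0\}$, the third term of (4.2) is at most $c(\bar s)=C^*$.

From $\Gamma_{\bar x}(\bar S)=C^*=c(\bar s)$ we obtain

$$U(b)\big(\Gamma_b(\bar S)-C^*\big)=\int_{(\bar x,b]}\big(c(\bar S-t)-c(\bar s)\big)U(dt),$$

$$U(a)\big(\Gamma_a(\bar S)-C^*\big)=\int_{(a,\bar x]}\big(c(\bar s)-c(\bar S-t)\big)U(dt).$$

In the first integral $\bar S-t\in[\bar s-\ell,\bar s]$, and in the second $\bar S-t\in[\bar s,\bar s+\ell]$. By (4.1), both integrands are at most $\beta\ell$. Thus

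$$\Gamma_x(\bar S)\le C^*+\beta\ell\,U((a,b])/U(x)\qquad\text{for }x\in\{a,b\}.$$

The tangents to the convex function $\Gamma_x$ at $S^-$ and $S^+$ give $\Gamma_x(\bar S)\ge\gamma_x-2\ell d_x$. Hence $\gamma_x-e_x\le C^*$. □

### 4.2. The algorithm

Let $\hat C$ denote the least cost among the policies evaluated so far.

**The algorithm** (input $\varepsilon\in(0,1]$):

1. Compute $G$, $D$ and $\beta$ as in Lemma 3.1.
2. Inspect the root and put it on a list.
3. Select a box $B$ on the list with the least $L(B)$.
4. **If** $(1+\varepsilon)L(B)\ge\hat C$, **stop** and return a policy of cost $\hat C$, with the lower bound $L(B)$.
5. Otherwise *process* $B$: remove it from the list, inspect its four children, and add those whose test policy is admissible.
6. Go to 3.

Processing a box takes at most 16 evaluations. Neither $\kappa$ nor $M(K)$ has to be known.

**Lemma 4.2.** *A processed box satisfies $|z-\bar s|\le\ell$ and*

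$$H(x)-C^*\le e_x,\qquad U(x)e_x>\varepsilon K/2\qquad(x\in\{a,b\}). \tag{4.3}$$

*Its depth is less than $\log_2(24\kappa/\varepsilon)$. For every $K>0$ the algorithm stops, and then $\hat C\le(1+\varepsilon)L(B)\le(1+\varepsilon)C^*$.*

*Proof.* By Lemma 4.1 the list always contains an optimal box. So every selected box has $L(B)\le C^*$. This gives the assertion about the output and, since $H(x)\le\gamma_x$, the first inequality of (4.3). It also gives $c(\min\{z+\ell,0\})\le c(\bar s)$, whence $z+\ell\ge\bar s$. The test policy is admissible, so $z-\ell\le\bar s$.

For a processed box, $(1+\varepsilon)(\gamma_x-e_x)<\hat C\le\gamma_x$. Therefore $e_x>\varepsilon\gamma_x/2$. As $\gamma_x\ge K/U(x)$, the second inequality of (4.3) follows.

By (4.1) we have $d_b\le\beta$, so

$$3\beta\ell\ge e_b>\varepsilon C^*/2>\varepsilon G/8 .$$

With (3.1) this yields $\ell>\varepsilon D/(24\kappa)$. Only finitely many boxes are that large. □

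In particular, the processed boxes of a given depth lie in at most three rows.

It remains to control the term $2\ell d_x$, which appears when $\Gamma_x$ changes direction inside a box. Between two such boxes in a row, the diagonal derivative must fall from positive to negative, and only renewal mass can make it fall. The next lemma is thus a quantitative counterpart of the second slope bound of Bázsa and den Iseger, for their curve $\psi$.

**Lemma 4.3.** *Take any set of boxes in one row. Choose either $x_B=b$ for all of them, or $x_B=a$ for all of them. After deleting at most two boxes, one can assign to each remaining $B$ an interval $J_B=(u,u']$ with these properties:*

*(i) $J_B\subset(\min a,\max b]$, the extrema being taken over the given set. The point $x_B$ is the right endpoint of $J_B$ under the first choice and its left endpoint under the second.*

*(ii) No point belongs to more than three of the intervals.*

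*(iii) $U(x_B)\,e_{x_B}\le3\beta\ell\,U(J_B)$.*

*Proof.* If $d_{x_B}=0$, take $J_B=(a,b]$. These intervals are disjoint and satisfy (i) and (iii).

Consider two of the other boxes, $B$ and $B'$, with $x=x_B$ and $x'=x_{B'}\ge x+2\ell$. Then $S^+_B\le S^-_{B'}$. By the monotonicity of $c'$ and by (4.1),

$$U(x)d_x+U(x')d_{x'}\le\int_{[0,x]}c'(S_B^+-t)U(dt)-\int_{[0,x']}c'(S^-_{B'}-t)U(dt)\le\beta\,U((x,x']). \tag{4.4}$$

List the points $x_B$ of the boxes with $d_{x_B}>0$ as $x_1,x_2,\dots$. Use increasing order under the first choice and decreasing order under the second. Delete the first two boxes. For $n\ge3$, assign to the $n$th box the left-open interval between $x_{n-2}$ and $x_n$. It has length at least $2\ell$ and contains that box's interval $(a,b]$, so (4.4) gives (iii). These intervals cover each point at most twice. □

#### 4.2.1. Speed of convergence

From here on, implied constants are absolute unless stated otherwise.

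**Theorem 4.4.** *For all $F$ and $c$ as in Section 2, all $K>0$ and all $\varepsilon\in(0,1]$, the algorithm returns a $(1+\varepsilon)$-optimal policy after*

$$O\Big(\Lambda+\min\Big\{\sqrt{\kappa M(K)}\ \log\frac{2\kappa}{\varepsilon},\ \sqrt{\frac\kappa\varepsilon}\Big\}\Big)$$

*evaluations.*

*Proof.* We count the processed boxes. They occupy at most $n=1+\log_2(24\kappa/\varepsilon)$ depths and at most $3n$ rows.

Suppose that $M=M(K)<\infty$, and put $R=96\kappa M$ and $\rho=\sqrt R$. By (3.1), $6Q\beta\le R$. Call a box *far right* if $a\ge\Delta^\circ+\rho\ell$, *far left* if $b\le\Delta^\circ-\rho\ell$, and *near* otherwise. A row has at most $2\rho+2$ near boxes.

In each row, apply Lemma 4.3 to the processed far right boxes with $x_B=b$, and to the processed far left boxes with $x_B=a$. At most four boxes per row are deleted. Let $\mathcal B$ be the set of remaining far boxes, over all rows.

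Put $\eta=\varepsilon DU(D)$. Since $M\ge2$, we have $\eta\le Q\varepsilon K/2$. For $B\in\mathcal B$, relations (3.4) and (4.3) and Lemma 4.3(iii) give

$$\eta+T(x_B)\le2Q\,U(x_B)e_{x_B}\le R\,\ell\,U(J_B). \tag{4.5}$$

Let $\hat T(y)$ be the $\tau$-measure of the closed interval between $\Delta^\circ$ and $y$. By Lemma 4.3(i), every $y\in J_B$ satisfies $\hat T(y)\le T(x_B)$ and $|y-\Delta^\circ|\ge\rho\ell$. So (4.5) implies

$$1\le R\int_{J_B}\frac{\ell\;U(dy)}{\eta+\hat T(y)} .$$

We sum this over $\mathcal B$. At each depth a point $y$ belongs to at most nine of the intervals $J_B$, and it belongs to none unless $\ell\le|y-\Delta^\circ|/\rho$. The side lengths satisfying this inequality add up to at most $2|y-\Delta^\circ|/\rho$. Hence

$$|\mathcal B|\le\frac{18R}{\rho}\int_{[0,D]}\frac{\tau(dy)}{\eta+\hat T(y)} .$$

On each side of $\Delta^\circ$, the set $\{\hat T\le u\}$ has $\tau$-measure at most $u$, and the total mass is at most $DU(D)$. Each side therefore contributes at most

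$$\int_0^{DU(D)}\frac{du}{\eta+u}=\ln(1+1/\varepsilon).$$

The number of processed boxes is thus at most

$$3n\,(2\sqrt R+6)+36\sqrt R\,\ln(1+1/\varepsilon),$$

which proves the first bound.

For the second bound, apply Lemma 4.3 to all processed boxes in a row of depth $j$. By (4.3), each assigned interval has $U(J_B)>\varepsilon K/(6\beta\ell)$. The number of processed boxes in the row is therefore at most

$$2+\frac{18\beta\ell\,U(D)}{\varepsilon K}\le2+\frac{288\,\kappa\,2^{-j}}{\varepsilon}.$$

It is also at most $2^j$. Summing the smaller of these bounds over the rows gives $O(\sqrt{\kappa/\varepsilon})$. □

**Corollary 4.5.** *Fix any $F$ and $c$ as in Section 2.*

*(a) For almost every $K>0$, the algorithm uses $O(\log(1/\varepsilon))$ evaluations as $\varepsilon\downarrow0$. The constant depends on $F$, $c$ and $K$.*

*(b) Let $0<\sigma\le1$, and let $K\in[K_0,2K_0]$ be random with density at most $1/(\sigma K_0)$. Let $\kappa$ and $\Lambda$ denote their suprema over this range. Then the expected number of evaluations is*

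$$O\Big(\Lambda+\sqrt{\frac\kappa\sigma}\ \log\frac{2\kappa}\varepsilon\Big).$$

*Proof.* Part (a) follows from Theorem 4.4 and Lemma 3.2. In (b), Lemma 3.2 gives $\mathbb P(M>t)\le12/(\sigma t)$. Hence

$$\mathbb E\sqrt M\le\int_0^\infty\min\Big\{1,\frac{12}{\sigma u^2}\Big\}du=2\sqrt{12/\sigma}.\qquad\square$$

#### 4.2.2. The discrete case

Suppose that $Y$ is integer-valued and that $c$ is affine between consecutive integers. Then $\Gamma_x=\Gamma_{\lfloor x\rfloor}$, and this function is affine between consecutive integers. Any policy can therefore be made integer without increasing its cost: round the width down and take the better of $\lfloor S\rfloor$ and $\lceil S\rceil$.

The *exact version* of the algorithm runs with $\varepsilon=0$ and differs in three respects.

- A processed box with $\ell\le1$ is removed without creating children. Instead, we evaluate the at most 12 integer policies with $\lfloor a\rfloor\le S-s\le b$ and $\lfloor S^-\rfloor\le S\le\lceil S^+\rceil$.
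- The algorithm also stops when the list is empty.
- The returned policy is rounded as above.

**Theorem 4.6.** *In the discrete case the exact version returns an optimal integer policy for every $K>0$. It uses*

$$O\big(\Lambda+\kappa\,M(K)\,\log(2+w(C^*))\big)$$

*evaluations. For $K$ as in Corollary 4.5(b) and $0<\delta<1$, we have $M(K)\le12/(\sigma\delta)$ with probability at least $1-\delta$.*

*Proof.* Since $D\le4w(C^*)$, there are $O(\log(2+w(C^*)))$ depths, and the algorithm stops.

Once an optimal box with $\ell\le1$ has been processed, $\hat C=C^*$. So at each selection either the list contains an optimal box or $\hat C=C^*$. This proves that the output is optimal. It also shows that every processed box has $L(B)\le C^*$ and $L(B)<\hat C$. As in Lemma 4.2, each depth then has at most three rows of processed boxes, and (4.3) holds with $\varepsilon=0$.

For $M<\infty$, repeat the classification in the proof of Theorem 4.4, now with $\rho=R$. Suppose that $B\in\mathcal B$. Since $e_{x_B}>0$, we have $U(J_B)>0$. But

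$$R\,\ell\,U(J_B)\le\tau(J_B)\le T(x_B)\le3Q\beta\ell\,U(J_B)\le\tfrac12R\,\ell\,U(J_B),$$

a contradiction. So $\mathcal B$ is empty, and each row has at most $2R+6$ processed boxes. The last assertion is Lemma 3.2. □

#### 4.2.3. Comparisons with the earlier algorithms

1. The Zheng–Federgruen algorithm moves $s$ and $S$ in unit steps across $[s(C^*),r(C^*)]$, so it examines at least of the order of $w(C^*)$ policies. For most $K$, Theorem 4.6 replaces this dependence by a logarithmic one. Their evaluations share work through a recursion. The saving in evaluations is therefore a saving in time when a single policy can be evaluated directly, for instance by a closed formula.

2. The 45-degrees algorithm can be slow even on smooth instances. Its subroutine ISL takes the steps $S_{n+1}=S_n+\hat s-\phi(S_n)$. Suppose that the level $\hat s$ is a nondegenerate global maximum of $\phi$ and that the iteration approaches the maximizer from a fixed distance. The distance $l_n$ then satisfies $l_n-l_{n+1}\asymp l_n^2$. Hence the step length falls below $\varepsilon$ only after of the order of $\varepsilon^{-1/2}$ steps. The bound (4.2) avoids this, because its nonconvexity term is the product of two increments, $\ell$ and $U((a,b])$.

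3. In the decomposition of Federgruen and Zipkin (1984), the depot problem has the form (2.1), with a convex $c$ that does not depend on $K$. Corollary 4.5 thus applies to the depot, for almost every value of its ordering cost.

## 5. A matching lower bound

Call an algorithm *valid* if it is given $c$, $K$ and $\varepsilon$, accesses $F$ only through evaluations, and for every $F$ returns a $(1+\varepsilon)$-optimal policy with probability at least $2/3$.

**Theorem 5.1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $c(x)=x^++px^-$ with $\kappa=1+p\ge8$, and let $0<\sigma\le1$. Then there are a demand distribution with a density and finite mean, and a number $K_0$, such that for $K$ uniform on $[K_0,(1+\sigma)K_0]$ every valid algorithm makes an expected number*

$$\Omega\Big(\sqrt{\frac\kappa\sigma}\ \log\frac1\varepsilon\Big)$$

*of evaluations, whenever $0<\varepsilon\le\min\{\varepsilon_0,(\sigma/\kappa)^2\}$. On these instances $\Lambda=O(1)$.*

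In this range $\log(2\kappa/\varepsilon)=O(\log(1/\varepsilon))$, so Corollary 4.5(b) is sharp in $\kappa$, $\sigma$ and $\varepsilon$ simultaneously.

The proof hides a small bump in the renewal measure, and we must first check that the result still comes from a demand distribution. For $0\le\theta\le1/100$, let $F$ have density

$$F'(t)=\begin{cases}(1+\theta)e^{-\theta t},&0\le t\le3/4,\\ A(1+t)^{-3},&t>3/4.\end{cases}$$

The first branch takes values in $[1,1.01]$, so the normalizing constant satisfies $1.48<A<1.54$. Hence

$$(1+t)^{-3}\le F'(t)\le6(1+t)^{-3}\ \ (t\ge0),\qquad F'(t)\le(1+\theta)e^{-\theta t}\ \ (0\le t\le2). \tag{5.1}$$

Fix a smooth function $\chi\ge0$, supported in $[0,1]$, with $\chi(1/2)=1$. For an interval $J=(x_0,x_0+\ell)\subset(0,3/4)$ put

$$\pi_J(t)=\alpha\,\ell^2\,\chi\big((t-x_0)/\ell\big).$$

**Lemma 5.2.** *There is an absolute constant $\alpha\in(0,1/100]$ such that, for all such $\theta$ and $J$, the measure $U_J(dt)=U(dt)+\pi_J''(t)\,dt$ is the renewal measure of a distribution $F_J$ with a density and finite mean. Moreover $U_J(3/4)\le3$.*

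*Proof.* For functions on $[0,\infty)$ put $\|q\|=\sup_t(1+t)^3|q(t)|$. Splitting the convolution integral at $t/2$ gives $\|q_1*q_2\|\le8\|q_1\|\|q_2\|$. Let $E=\delta_0-F$, so that $E*U=\delta_0$. By (5.1), $\|E*q\|\le49\|q\|$.

Put $q=E*\pi_J''$. Then $\|q\|\le49\cdot6\,\alpha\max|\chi''|$. For a sufficiently small absolute $\alpha$, the series $\zeta=\sum_{n\ge1}(-1)^{n-1}q^{*n}$ converges and $\|E*\zeta\|<1$.

Define $F_J'=F'+E*\zeta$. By (5.1) this function is positive and has a finite first moment. It integrates to one, because $E$ has total mass zero. Finally,

$$(\delta_0-F_J)*U_J=(\delta_0-\zeta)*E*(U+\pi_J'')=(\delta_0-\zeta)*(\delta_0+q)=\delta_0,$$

so $U_J$ is the renewal measure of $F_J$.

Summing the convolution powers of $(1+\theta)e^{-\theta t}$ gives $U(x)=(1+\theta)e^x-\theta$ on $[0,3/4]$. Thus $U_J(3/4)=U(3/4)\le3$. □

*Proof of Theorem 5.1.* Take $\theta=\alpha\sigma$.

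*Step 1: the optimum under $F$.* For $\xi\in[1/3,1/2]$ define $y$ and $g$ by

$$(p+1)e^{-y}=p+\frac{\theta e^{-\xi}}{1+\theta},\qquad g=py. \tag{5.2}$$

Then $1/(2p)\le y\le1/p<\xi$ and $1/2\le g\le1$. Also $s(g)=-y$ and $w(g)\le2$.

Put $f(x)=f_g(x-y)=px^+-(p+1)(x-y)^+$ and $\omega=f*U$, so that $\omega(x)=v_g(x-y)$. Let $F^\circ$ be the measure with density $(1+\theta)e^{-\theta t}$ on all of $[0,\infty)$. Put $U^\circ=\sum_n(F^\circ)^{*n}$ and $\omega^\circ=f*U^\circ$. Since $U^\circ(x)=(1+\theta)e^x-\theta$, relation (5.2) yields

$$(\omega^\circ)'(x)=\begin{cases}p\,U^\circ(x),&0<x<y,\\ p\,U^\circ(x)-(p+1)U^\circ(x-y)=\theta(1-e^{x-\xi}),&x>y.\end{cases} \tag{5.3}$$

So $\omega^\circ$ has its maximum $K(\xi):=\omega^\circ(\xi)$ at $\xi$. We have $1/2\le\omega^\circ(y)\le1.2$, and $|(\omega^\circ)'|\le0.06$ on $(y,2]$. Hence $0<\omega^\circ<2$ on $(0,2]$.

Subtracting the renewal equations of $\omega^\circ$ and $\omega$ gives

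$$\omega^\circ-\omega=U*(F^\circ-F)*\omega^\circ .$$

The right side vanishes on $[0,3/4]$, and by (5.1) it is nonnegative on $[0,2]$. Lemma 2.1 now shows that $V(g)=K(\xi)$, and that $C^*=g$ when $K=K(\xi)$. Integrating (5.3) also gives

$$\omega(x)\ge K(\xi)-\theta(x-\xi)^2\qquad(\xi\le x\le3/4). \tag{5.4}$$

*Step 2: the range of ordering costs.* Differentiating (5.2), we find

$$\frac{dg}{d\xi}=\frac{p\,\theta e^{-\xi}}{(1+\theta)p+\theta e^{-\xi}}\ge\frac\theta2 .$$

By (3.2), $C^*$ is nondecreasing and 1-Lipschitz in $K$. Therefore $K(1/2)-K(1/3)\ge\theta/12$. Put $K_0=K(1/3)<2$. By continuity, every $K\in[K_0,(1+\alpha\sigma/24)K_0]$ equals $K(\xi)$ for some $\xi$.

This interval has probability $\alpha/24$, so it suffices to prove the bound for each fixed $K=K(\xi)$. Note also that $K/C^*\le8$ on $[K_0,2K_0]$, whence $\Lambda=O(1)$.

*Step 3: the bumps.* Consider the powers of two $u$ with

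$$\sqrt{\varepsilon/\theta}\le u\le1/(8\sqrt p).$$

Since $\varepsilon\le(\sigma/\kappa)^2$, the ratio of the two limits is at least $\sqrt\alpha\,\varepsilon^{-1/4}/8$. For small enough $\varepsilon_0$ there are thus $\Omega(\log(1/\varepsilon))$ such $u$.

In each interval $(\xi+u,\xi+2u)\subset(0,3/4)$, place $\lfloor\sqrt{p/(7\sigma)}\rfloor\ge1$ disjoint open intervals $J$ of length

$$\ell=u\sqrt{7\sigma/p}\le1/(2p)\le y .$$

Altogether we obtain $N=\Omega(\sqrt{\kappa/\sigma}\,\log(1/\varepsilon))$ disjoint intervals.

Let $x$ be the midpoint of one of them. Replacing $U$ by $U_J$ increases $\omega(x)$ by

$$p\,\pi_J(x)-(p+1)\pi_J(x-y)=p\alpha\ell^2=7\theta u^2 .$$

By (5.4), the new value is at least $K+3\theta u^2\ge K+3\varepsilon$. By (2.3) and $U_J(x)\le3$, the policy $(-y,x-y)$ costs at most $g-\varepsilon$ under $F_J$. Since $g\le1$, we have $(1+\varepsilon)(g-\varepsilon)<g$. So under $F_J$ no policy of cost at least $g$ is $(1+\varepsilon)$-optimal.

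*Step 4: each bump must be visited.* Say that $(s,S)$ *touches* $J$ if $S\in J$ or $S-s\in J$. If it does not, the three integrands in its evaluation, restricted to $[0,S-s]$ and extended by zero, are affine on $J$. Affine functions integrate to zero against $\pi_J''$. The evaluation therefore gives the same answer under $F$ and $F_J$.

Run a valid algorithm on $F$, and count its output as one additional evaluation. If no evaluation touches $J$, then the run on $F_J$ with the same random choices is identical. Its output costs at least $g$ and is wrong for $F_J$. Hence each $J$ is touched with probability at least $2/3$. A policy touches at most two of the intervals, so the expected number of evaluations is at least $N/3-1$. □

**Remark 5.3.** The words "almost every" cannot be removed from Corollary 4.5(a). Take $\theta=0$ in Step 1. Then $K=1$ and $\omega=1$ on $[y,3/4]$, so all the policies $(-y,x-y)$ with $y\le x\le3/4$ are optimal. In particular, the set of local minima need not be finite, contrary to the assertion in Bázsa and den Iseger (2001). For fixed $p\ge7$ and small $\varepsilon$, place disjoint bumps of length $\sqrt{3\varepsilon/(\alpha p)}$ in $(1/2,3/4)$. Steps 3 and 4 then show that every valid algorithm needs $\Omega(\sqrt{\kappa/\varepsilon})$ evaluations at this $K$. This matches the second bound of Theorem 4.4.

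## References

Bachoc, F., Cesari, T. and Gerchinovitz, S. 2021. *Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates.* arXiv:2102.01977.

Bázsa, E. and den Iseger, P. 2001. *Optimal continuous order quantity (s, S) policies: the 45-degrees algorithm.* Tinbergen Institute Discussion Paper TI 2001-102/4.

Beier, R. and Vöcking, B. 2006. *Typical properties of winners and losers in discrete optimization.* SIAM Journal on Computing, 35(855-881).

Clark, A. and Scarf, H. 1960. *Optimal policies for a multi-echelon inventory problem.* Management Science, 6(475-490).

Cortild, D. and Cartis, C. 2026. *From worst-case to smoothed complexity in continuous optimization.* arXiv:2611.14282.

Du, K. and Kearfott, R.B. 1994. *The cluster problem in multivariate global optimization.* Journal of Global Optimization, 5(253-265).

Federgruen, A. and Zipkin, P. 1984. *Computational issues in an infinite-horizon, multiechelon inventory model.* Operations Research, 32(818-836).

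Federgruen, A. and Zipkin, P. 1985. *Computing optimal (s, S) policies in inventory models with continuous demands.* Advances in Applied Probability, 17(424-442).

Feng, Y. and Xiao, B. 2000. *A new algorithm for computing optimal (s, S) policies in a stochastic single item/location inventory system.* IIE Transactions, 32(1081-1090).

Piyavskii, S.A. 1972. *An algorithm for finding the absolute extremum of a function.* USSR Computational Mathematics and Mathematical Physics, 12(57-67).

Riesz, F. 1932. *Sur un théorème de maximum de MM. Hardy et Littlewood.* Journal of the London Mathematical Society, 7(10-13).

Sahin, I. 1982. *On the objective function behavior in (s, S) inventory models.* Operations Research, 30(709-724).

Spielman, D.A. and Teng, S.-H. 2004. *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time.* Journal of the ACM, 51(385-463).

Zheng, Y.-S. and Federgruen, A. 1991. *Finding optimal (s, S) policies is about as simple as evaluating a single policy.* Operations Research, 39(654-665).
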